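# Two-sided exponential Efron–Stein inequalities

Claude

*Autonomous unpublished manuscript*

Let $Z$ be an integrable function of independent random variables, let $Z^{(i)}$ be its value after the $i$th variable is resampled, and put $W=\sum_i(Z-Z^{(i)})_+^2$. The entropy method bounds the upper tail of $Z$ in terms of $W$. We prove that $W$ governs the lower tail as well: with an absolute constant $C$,
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le \mathbb Ee^{C\lambda^2W}\quad(\lambda\in\mathbb R),\qquad \|Z-\mathbb EZ\|_q\le C\sqrt q\,\|\sqrt W\|_q\quad(q\ge2).$$
Neither $W$ nor the increments need be bounded, and no convexity or monotonicity is assumed. We also determine, up to absolute factors, the best constant in the moment inequality when the increments are measured in an arbitrary symmetric norm. As an application, Talagrand's two-sided inequality for suprema of Rademacher chaos of order two is extended to multi-affine polynomials of every degree in independent bounded variables.

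*AMS subject classifications.* Primary 60E15; secondary 60C05, 49Q22.

*Key words and phrases.* Efron–Stein inequality; lower tails; Rademacher chaos; optimal couplings.

## 1. Introduction

The Efron–Stein inequality [9], [25] bounds the variance of $Z$ by the expectation of $W$. Much of its usefulness comes from the fact that $W$ counts only the resamplings that decrease $Z$. If $Z$ is a supremum, a maximizer for the original sample bounds all these decrements at once. Increments in the other direction involve a different maximizer for each coordinate, and are often intractable.

Building on the entropy method of Ledoux [15] and Massart [18], Boucheron, Lugosi, and Massart [6] turned the variance bound into an exponential inequality. Moment versions followed in their work with Bousquet [5]. These results bound the upper tail. For the lower tail they require either the increments in the other direction or control of the largest increment, and the latter contributes a term that is not sub-Gaussian.

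The gap is visible in one of the principal applications. Talagrand [28] proved that suprema of Rademacher chaos of order two obey the same bound in both tails. The upper tail is recovered in [6], where the authors report that their argument does not reach the lower one. The upper tail was extended to all orders in [5]. Adamczak [1] obtained both tails for decoupled chaos and noted that the undecoupled results give the lower tail only for order two. The same obstacle is discussed by Götze, Sambale, and Sinulis [10] and by Klochkov and Zhivotovskiy [14].

We show that the random variable $W$ controls both tails of every integrable function of independent variables. Our constants are absolute but large, and we have not tried to optimize them.

Symmetrization reduces the problem to the discrete cube. There, one compares the values of a function on a rare event with its median by moving the conditional law towards the uniform law. For a lower tail, the gradient is evaluated at the end of each edge that carries less mass. The usual heat flow argument therefore needs neighboring points to have comparable masses. Given an event of probability $e^{-O(q)}$, we first produce such a law by changing $O(q)$ coordinates. We then show that these changes can be made inside subcubes that entirely avoid the set where the gradient is large. This second step is what allows $W$ to be random.

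Section 2 states the inequalities and shows in what sense they are optimal. Section 3 proves them. Section 4 compares them with earlier work and gives two further consequences. Section 5 treats chaos of arbitrary order.

## 2. Main inequalities

Let $X=(X_1,\dots,X_n)$ have independent coordinates with values in a measurable space, and let $X'$ be an independent copy of $X$. Let $Z=f(X)$ be real-valued and integrable. For $I\subset\{1,\dots,n\}$, write $Z^{(I)}$ for the value of $f$ after $X_i$ is replaced by $X_i'$ for all $i\in I$, and abbreviate $Z^{(\{i\})}$ to $Z^{(i)}$. Put
$$\Delta_i=(Z-Z^{(i)})_+,\qquad W=\sum_{i=1}^n\Delta_i^2,\qquad V_+=\mathbb E[W\mid X].$$
We write $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|$ for the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants that may change from one occurrence to the next.

Our starting point is the following known result. Its second part is Theorem 2 of [6] with $\theta=1/(2\lambda)$, followed by Jensen's inequality.

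**Proposition 1.** (Efron–Stein inequalities.) *We have $\operatorname{Var}(Z)\le\mathbb EW$, and for $\lambda>0$,*
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb Ee^{2\lambda^2V_+}\le \mathbb Ee^{2\lambda^2W}.$$

No bound of this kind in terms of $V_+$ holds for negative $\lambda$. Indeed, let $n=1$, and let $Z$ equal $-p^{-1/2}$ with probability $p$ and $0$ otherwise. Then $V_+\le1$ for every $p$, while $\mathbb Ee^{-(Z-\mathbb EZ)}\to\infty$ as $p\to0$. The bound in terms of $W$, however, survives.

**Theorem 2.** (Two-sided exponential Efron–Stein inequality.) *For every $\lambda\in\mathbb R$,*
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb Ee^{C\lambda^2W},\tag{2.1}$$
*and for every $q\ge2$,*
$$\|Z-\mathbb EZ\|_q\le C\sqrt q\,\|\sqrt W\|_q.\tag{2.2}$$

We derive Theorem 2 from a finer statement, which treats large and small increments differently. For $a\in\mathbb R^n$ let
$$K_q(a)=\sup_{\alpha\in\mathcal U_q}\langle a,\alpha\rangle,\qquad \mathcal U_q=\{\alpha\in[-1,1]^n:|\alpha|^2\le q\}.$$
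This norm is nondecreasing in each $|a_i|$, and $|a|\le K_q(a)\le\sqrt q\,|a|$. Let $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$ be the coordinates of $\Delta=(\Delta_1,\dots,\Delta_n)$ in decreasing order, with $\Delta_{(k)}=0$ for $k>n$. Finally, let
$$\Omega_q=\max_{|I|\le q}\,(Z-Z^{(I)})$$
be the largest decrease caused by resampling at most $q$ coordinates.

**Theorem 3.** *For every $q\ge2$,*
$$\|Z-\mathbb EZ\|_q\le C\Big(\|K_q(\Delta)\|_q+\sum_{1\le k\le q}\|\Delta_{(k)}\|_q\Big)\tag{2.3}$$
*and*
$$\|Z-\mathbb EZ\|_q\le C\big(\|K_q(\Delta)\|_q+\|\Omega_q\|_q\big).\tag{2.4}$$

To discuss sharpness we need an elementary estimate. If $\ell_1,\dots,\ell_n$ are independent nonnegative variables with mean one and $\sum_i\operatorname{Var}(\ell_i)\le q$, then
$$\Big\|\prod_i\ell_i\Big\|_{q/(q-1)}\le e.\tag{2.5}$$
To see this, put $s=q/(q-1)\in(1,2]$. Since $u^s\le(2-s)u+(s-1)u^2$ for $u\ge0$, we have $\mathbb E\ell_i^s\le1+(s-1)\operatorname{Var}(\ell_i)$. The product of these bounds is at most $e^{(s-1)q}=e^s$.

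Take $\ell_i=1+\alpha_i\varepsilon_i$, where $\alpha\in\mathcal U_q$ and the $\varepsilon_i$ are independent Rademacher variables. Hölder's inequality gives
$$K_q(a)\le e\,\Big\|\sum_i a_i\varepsilon_i\Big\|_q,\tag{2.6}$$
which is one half of an equivalence due to Hitczenko [12].

If $Z=\sum_iX_i$, then $\Omega_q\le K_q(\Delta)\le K_q(X-X')$. By (2.6) and symmetry, $\|K_q(X-X')\|_q\le2e\|Z-\mathbb EZ\|_q$. Thus the two sides of (2.4) are comparable for every sum of independent variables and every $q\ge2$.

The next corollary expresses (2.3) through the variance proxy of [6].

**Corollary 4.** *For every $q\ge2$,*
$$\|Z-\mathbb EZ\|_q\le C\Big(\sqrt q\,\|\sqrt{V_+}\|_q+\sum_{1\le k\le q}\|\Delta_{(k)}\|_q\Big).$$

**Proof.** Let $m=\lfloor q\rfloor$ and $T=\sum_{k>m}\Delta_{(k)}^2$, so that $K_q(\Delta)\le\sum_{k\le m}\Delta_{(k)}+\sqrt{qT}$. If $q\Delta_{(m)}^2\le t$, then $T\le\sum_i\min(\Delta_i^2,t/q)$. Given $X$, the last sum has independent terms in $[0,t/q]$ and mean at most $V_+$. Chernoff's bound yields
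$$\mathbb P[T>t\mid X]\le\mathbb P[q\Delta_{(m)}^2>t\mid X]+\min\{1,(eV_+/t)^q\}.$$
Integrating, we obtain $\mathbb ET^{q/2}\le q^{q/2}\mathbb E\Delta_{(m)}^q+2\mathbb E(eV_+)^{q/2}$. Hence
$$\|\sqrt{qT}\|_q\le q\|\Delta_{(m)}\|_q+3\sqrt q\,\|\sqrt{V_+}\|_q.$$
Since $q\|\Delta_{(m)}\|_q\le2\sum_{k\le m}\|\Delta_{(k)}\|_q$, the claim follows from (2.3). □

Theorem 3 also determines what happens when the Euclidean norm in (2.2) is replaced by another. Let $N$ be a symmetric norm on $\mathbb R^n$, that is, one invariant under permutations and sign changes of the coordinates. Let $\mathsf C_q(N)$ be the smallest constant for which
$$\|Z-\mathbb EZ\|_q\le\mathsf C_q(N)\,\|N(\Delta)\|_q$$
holds for all integrable functions of $n$ independent variables. Write $\mathbf 1_k$ for the vector with $k$ ones followed by zeros.

**Corollary 5.** *For every symmetric norm $N$ and every $q\ge2$,*
$$c\,(A+B)\le\mathsf C_q(N)\le C\,(A+B),$$
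*where*
$$A=\sup_{a\ne0}\frac{K_q(a)}{N(a)},\qquad B=\sum_{1\le k\le q\wedge n}\frac1{N(\mathbf 1_k)}.$$

**Proof.** The upper bound follows from (2.3), because $\Delta_{(k)}N(\mathbf 1_k)\le N(\Delta)$.

For $Z=\sum_ia_i\varepsilon_i$ we have $N(\Delta)\le2N(a)$, so (2.6) gives $\mathsf C_q(N)\ge A/(2e)$.

Next, let $S$ be the sum of $m=\lfloor q\rfloor\wedge n$ fair bits and put $Z=\sum_{k=1}^S1/N(\mathbf 1_k)$. Then $N(\Delta)\le1$. The variable $Z$ takes each of the values $0$ and $B$ with probability $2^{-m}$, so $\|Z-\mathbb EZ\|_q\ge B/4$. □

Linear functions and functions of a sum of at most $q$ bits are therefore extremal, up to absolute factors, for every symmetric norm. For instance, $\mathsf C_q(\ell_2^n)$ has order $\sqrt{q\wedge n}$, and $\mathsf C_q(\ell_1^n)$ has order $1+\log(q\wedge n)$.

**Remark.** In Gauss space, inequalities such as (2.1) and (2.2) follow from a comparison valid for all convex functions [23]. That route is closed here. If $G$ is an independent standard normal variable, then no absolute constant $C$ gives
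$$\mathbb E\varphi(Z-\mathbb EZ)\le\mathbb E\varphi(C\sqrt W\,G)\quad\text{for all convex }\varphi.$$
To see this, we adapt the logarithmic example of Talagrand [26, Section 6]. Let $S$ be the sum of $n$ fair bits and $Z=\sum_{k=1}^S1/k$. Then $W=0$ if $S=0$, and $W\le1/S$ otherwise. Take $\varphi(z)=(-z-t)_+$ with $t=\mathbb EZ/2\sim\frac12\log n$. The left side is at least $2^{-n}t$. The right side is at most
$$2^{-n}\sum_{k\ge1}n^k\,Ce^{-kt^2/(2C^2)}=o(2^{-n}).$$

## 3. Proofs of the main inequalities

Let $\mu$ be the uniform measure on $Q=\{0,1\}^n$ and let $d$ be the Hamming distance. Densities and norms of functions on $Q$ refer to $\mu$. Write $x^i$ for $x$ with its $i$th coordinate flipped, and
$$[x,y]=\{z:d(x,z)+d(z,y)=d(x,y)\}.$$
This is a subcube with $2^{d(x,y)}$ points. For $F:Q\to\mathbb R$, let $\delta(x)$ be the vector with coordinates
$$\delta_i(x)=(F(x)-F(x^i))_+.$$
We use the Poincaré inequality on $Q$ and Gross's logarithmic Sobolev inequality [11]:
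$$\operatorname{Var}_\mu(h)\le\frac14\,\mathbb E_\mu\sum_i(h(x)-h(x^i))^2,\qquad \operatorname{Ent}_\mu(h^2)\le\frac12\,\mathbb E_\mu\sum_i(h(x)-h(x^i))^2.\tag{3.1}$$
Here $\operatorname{Ent}_\mu(g)=\mathbb E_\mu[g\log g]-\mathbb E_\mu g\,\log\mathbb E_\mu g$.

Both theorems follow from one statement about the cube.

**Proposition 6.** *Let $q\ge2$. Suppose that $F:Q\to\mathbb R$ and $R:Q\to[0,\infty)$ satisfy*

(i) *$K_q(\delta(x))\le R(x)$ for every $x$;*

(ii) *$F(x)-F(y)\le\max_{z\in[x,y]}R(z)$ whenever $d(x,y)\le q$.*

*Then $\|F-\mathbb E_\mu F\|_q\le C\|R\|_q$.*

**Proof of Theorem 3.** For $x\in Q$, let $X[x]$ have $i$th coordinate $X_i$ if $x_i=0$ and $X_i'$ if $x_i=1$. Put $F(x)=f(X[x])$, and let $\bar x$ be the point opposite to $x$. For each fixed $x$, the pair $(X[x],X[\bar x])$ has the law of $(X,X')$. Consequently $\delta(x)$ has the law of $\Delta$, and
$$\omega(x)=\max_{y:\,d(x,y)\le q}(F(x)-F(y))$$
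has the law of $\Omega_q$.

Let $\xi$ be uniform on $Q$ and independent of $(X,X')$. Jensen's inequality and the triangle inequality give
$$\|Z-\mathbb EZ\|_q\le\|F(\xi)-F(\bar\xi)\|_q\le2\|F(\xi)-\mathbb E_\mu F\|_q.$$
Apply Proposition 6 conditionally on $(X,X')$. The choice $R=K_q(\delta)+\omega$ proves (2.4).

For (2.3), put $c_k=\|\Delta_{(k)}\|_q$ and $s=\sum_{k\le q}c_k$. We may assume that $s<\infty$. Let $\delta_{(k)}(x)$ be the $k$th largest coordinate of $\delta(x)$, and define
$$T(x)=\max_{k\le q}\delta_{(k)}(x)/c_k,$$
with $0/0=0$. Bounding the maximum of the $q$th powers by their sum gives $\|T(\xi)\|_q\le q^{1/q}\le2$.

Suppose that $d(z,y)=k$ with $1\le k\le q$. Among the $k$ coordinates in which $z$ and $y$ differ, one satisfies $\delta_i(z)\le\delta_{(k)}(z)\le c_kT(z)$. Starting from $x$ and repeatedly flipping such a coordinate, we reach $y$ without leaving $[x,y]$. Hence
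$$F(x)-F(y)\le s\max_{z\in[x,y]}T(z)\quad\text{whenever }d(x,y)\le q.$$
The choice $R=K_q(\delta)+sT$ now proves (2.3). □

**Proof of Theorem 2.** We have $K_q(\Delta)\le\sqrt{qW}$ and $\Delta_{(k)}\le\sqrt{W/k}$. Since $\sum_{k\le q}k^{-1/2}\le2\sqrt q$, inequality (2.3) implies (2.2).

For real $y$, we have $e^y-y\le2\cosh y-1\le\cosh(\sqrt2\,y)$. Using (2.2) and $(2k)!\ge k!\,k^k$, we get
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le1+\sum_{k\ge1}\frac{(2\lambda^2)^k(2kC^2)^k\,\mathbb EW^k}{(2k)!}\le\mathbb Ee^{4C^2\lambda^2W}.\qquad\square$$

It remains to prove Proposition 6. Bounded values of $q$ will be handled separately, so in the next four lemmas we assume that $q\ge34$.

The first lemma integrates the square root of the Fisher information along the heat flow, following Otto and Villani [21]. Its lower bound needs a regularity hypothesis that its upper bound does not.

**Lemma 7.** *Suppose that (i) holds, and let $g\le e^{q/8}$ be a probability density. Then*
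$$\mathbb E_\mu[Fg]-\mathbb E_\mu F\le3\|R\|_{q/2}.$$
*If in addition $g(x^i)\le2g(x)$ for all $x$ and $i$, then*
$$\mathbb E_\mu F-\mathbb E_\mu[Fg]\le3\|R\|_{q/2}.$$

**Proof.** Let $g_t$ solve $\partial_tg_t(x)=\sum_i(g_t(x^i)-g_t(x))$ with $g_0=g$. Thus $g_t(x)$ is the mean of $g$ after each coordinate of $x$ is flipped independently with probability $(1-e^{-2t})/2$. In particular $g_t\le e^{q/8}$, and for $t>0$ the ratios $\rho_i(x)=g_t(x^i)/g_t(x)$ lie in $[\tanh t,\coth t]$. Under the additional hypothesis we also have $\rho_i\le2$.

Assigning each edge to the endpoint where $F$ is larger, we find
$$-\frac d{dt}\mathbb E_\mu[Fg_t]=\mathbb E_\mu\Big[g_t\sum_i\delta_i(1-\rho_i)\Big].$$
Put $\alpha_i=\min(|1-\rho_i|,1)$. We always have $1-\rho_i\le\alpha_i$, and under the additional hypothesis $\rho_i-1\le\alpha_i$. Since $g_t\to1$, both assertions will follow from
$$\int_0^\infty\mathbb E_\mu[g_t\langle\delta,\alpha\rangle]\,dt\le3\|R\|_{q/2}.\tag{3.2}$$

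Let $H(t)=\operatorname{Ent}_\mu(g_t)$ and
$$I(t)=-H'(t)=\frac12\,\mathbb E_\mu\Big[g_t\sum_i(\rho_i-1)\log\rho_i\Big].$$
By (3.1) and the inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, we have $I\ge4H$. Hence $\sqrt I\le-(\sqrt H)'$ wherever $H>0$, and
$$\int_0^\infty\sqrt{I(t)}\,dt\le\sqrt{H(0)}\le\sqrt{q/8}.$$

Since $\alpha_i^2\le2(\rho_i-1)\log\rho_i$, we have $\mathbb E_\mu[g_t|\alpha|^2]\le4I(t)$. Moreover, $\alpha_i\le\min(1,\coth t-1)\le3e^{-2t}$. By (i) and the definition of $K_q$,
$$\langle\delta,\alpha\rangle\le R\,\big(3e^{-2t}+|\alpha|/\sqrt q\big).$$
Also $(\mathbb E_\mu[g_tR^2])^{1/2}\le(\mathbb E_\mu[g_tR^{q/2}])^{2/q}\le e^{1/4}\|R\|_{q/2}$. The Cauchy–Schwarz inequality therefore bounds the integrand in (3.2) by
$$e^{1/4}\|R\|_{q/2}\big(3e^{-2t}+2\sqrt{I(t)/q}\big).$$
As $e^{1/4}(3/2+2/\sqrt8)<3$, this proves (3.2). □

The regularity hypothesis can be achieved by changing few coordinates. We use one minimization step of the kind introduced in [13], with the Hamming distance as the cost.

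**Lemma 8.** *Let $A\subset Q$ satisfy $\mu(A)\ge e^{-q/8}$. There is a pair of random points $(\xi,\eta)$ such that $\eta$ is uniform on $A$, $\mathbb E\,d(\xi,\eta)\le q/4$, and the density $g$ of $\xi$ satisfies $g\le e^{q/8}$ and $g(x^i)\le2g(x)$ for all $x$ and $i$.*

**Proof.** Among the laws $\pi$ of pairs $(\xi,\eta)$ with $\eta$ uniform on $A$, choose one that minimizes
$$\operatorname{Ent}_\mu(g)+(\log2)\,\mathbb E\,d(\xi,\eta).$$
A minimizer exists by compactness. Comparison with $\xi=\eta$ shows that the minimum is at most $q/8$. Hence $\mathbb E\,d(\xi,\eta)\le q/(8\log2)\le q/4$.

Suppose that $\pi(x,y)>0$, and move a small mass from $(x,y)$ to $(z,y)$. The right derivative of the objective is
$$\log g(z)-\log g(x)+(\log2)\big(d(z,y)-d(x,y)\big),$$
which is $-\infty$ if $g(z)=0$. By minimality, $g$ is everywhere positive, and
$$g(x)\,2^{d(x,y)}\le g(z)\,2^{d(z,y)}\quad\text{for all }z,\text{ whenever }\pi(x,y)>0.\tag{3.3}$$

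Since $g>0$, every $x$ has a partner $y$ with $\pi(x,y)>0$. Taking $z=x^i$ in (3.3) shows that the values of $g$ at neighboring points differ by a factor of at most $2$.

Finally, let $x$ maximize $g$. Taking $z=y$ in (3.3) shows that the only partner of $x$ is $x$ itself. Thus $\mathbb P[\xi=x]\le\mathbb P[\eta=x]$, so $\max g\le1/\mu(A)\le e^{q/8}$. □

Next we choose the coupling so that the subcube $[\xi,\eta]$ avoids very small sets. The use of opposite points of a subcube is borrowed from Ollivier and Villani [20]. Convexity of entropy along related optimal couplings was proved by Samson [24]. We need a bound by a power of the measure of the set, and prove it directly.

**Lemma 9.** *Let $\nu_0$ and $\nu_1$ be probability measures on $Q$ with densities at most $e^{q/8}$. Among their couplings $(\xi,\eta)$ that minimize $\mathbb E\,d(\xi,\eta)$, there is one with the following property. If $\zeta$ is conditionally uniform on $[\xi,\eta]$, then for every $B\subset Q$,*
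$$\mathbb P[\zeta\in B]\le e^{q/16}\mu(B)^{1/4}.$$

**Proof.** Let $\bar d$ be the minimal expected distance, and let $\mathsf H$ denote Shannon entropy. Among the minimizing couplings, choose one that maximizes $\mathsf H(\xi,\eta)$. Then
$$\mathsf H(\xi,\zeta,\eta)=\mathsf H(\xi,\eta)+\bar d\log2.$$

We first show that $\xi$ and $\eta$ are conditionally independent given $\zeta$. Let $(\tilde\xi,\tilde\zeta,\tilde\eta)$ be such that $(\tilde\xi,\tilde\zeta)$ has the law of $(\xi,\zeta)$, $(\tilde\zeta,\tilde\eta)$ has the law of $(\zeta,\eta)$, and $\tilde\xi,\tilde\eta$ are conditionally independent given $\tilde\zeta$. Then
$$\bar d\le\mathbb E\,d(\tilde\xi,\tilde\eta)\le\mathbb E\,d(\tilde\xi,\tilde\zeta)+\mathbb E\,d(\tilde\zeta,\tilde\eta)=\bar d.$$
So $(\tilde\xi,\tilde\eta)$ is also a minimizing coupling, and $\tilde\zeta\in[\tilde\xi,\tilde\eta]$ almost surely. It follows that
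$$\mathsf H(\tilde\xi,\tilde\zeta,\tilde\eta)\le\mathsf H(\tilde\xi,\tilde\eta)+\bar d\log2\le\mathsf H(\xi,\zeta,\eta).$$
But $\mathsf H(\tilde\xi,\tilde\zeta,\tilde\eta)-\mathsf H(\xi,\zeta,\eta)$ is the conditional mutual information of $\xi$ and $\eta$ given $\zeta$. It is nonnegative, hence zero, as required.

Let $w(x,z,y)$, $a(x,z)$, $b(z,y)$, and $\sigma(z)$ be the probability mass functions of $(\xi,\zeta,\eta)$, $(\xi,\zeta)$, $(\zeta,\eta)$, and $\zeta$. For $(x,z,y)$ in the support of $w$, let $z'=x+y+z\pmod2$ be the point of $[x,y]$ opposite to $z$. We have $w(x,z,y)=w(x,z',y)$, so conditional independence gives
$$w(x,z,y)^2=\frac{a(x,z)b(z,y)}{\sigma(z)}\cdot\frac{a(x,z')b(z',y)}{\sigma(z')}.$$
Equivalently,
$$w(x,z,y)\sqrt{\frac{\sigma(z)\sigma(z')}{\nu_0(x)\nu_1(y)}}=\sqrt{\frac{a(x,z)a(x,z')}{\nu_0(x)}}\;\sqrt{\frac{b(z,y)b(z',y)}{\nu_1(y)}}.\tag{3.4}$$

Any three of $x,y,z,z'$ determine the fourth. Summed over the support of $w$, the square of the first factor on the right is therefore at most
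$$\sum_{x:\,\nu_0(x)>0}\ \sum_{z,z'}\frac{a(x,z)a(x,z')}{\nu_0(x)}=1.$$
The same holds for the second factor. By the Cauchy–Schwarz inequality, the sum of (3.4) is at most $1$.

Let $h=2^n\sigma$ be the density of $\zeta$, and let $\zeta'$ be the point of $[\xi,\eta]$ opposite to $\zeta$. The density bounds on $\nu_0$ and $\nu_1$ now imply
$$\mathbb E\sqrt{h(\zeta)h(\zeta')}\le e^{q/8}.$$
Since $\zeta'$ also has density $h$, Hölder's inequality with exponents $2,4,4$ gives
$$\mathbb P[\zeta\in B]\le\Big(\mathbb E\sqrt{h(\zeta)h(\zeta')}\Big)^{1/2}\Big(\mathbb E\frac{\mathbb 1_B(\zeta)}{h(\zeta)}\Big)^{1/4}\Big(\mathbb E\frac1{h(\zeta')}\Big)^{1/4}\le e^{q/16}\mu(B)^{1/4}.\qquad\square$$

Together, the three lemmas bound the quantiles of $F$ on both sides.

**Lemma 10.** *Suppose that (i) and (ii) hold. If $A_0,A_1\subset Q$ both have measure at least $e^{-q/8}$, then*
$$\min_{A_1}F-\max_{A_0}F\le C_1\|R\|_{q/2},\qquad C_1=20+e^8.$$

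**Proof.** Put $r=\|R\|_{q/2}$. If $r=0$ then $F$ is constant, so assume that $r>0$. Let $m$ be a median of $F$. By (3.1) and $|\delta|\le R$,
$$\mathbb E_\mu|F-m|\le\operatorname{Var}_\mu(F)^{1/2}\le r.$$
The first part of Lemma 7, with $g=\mathbb 1_{A_1}/\mu(A_1)$, gives $\min_{A_1}F\le m+4r$.

Apply Lemma 8 to $A_0$, and recouple the two marginals using Lemma 9. This does not increase the expected distance, so
$$\mathbb P[d(\xi,\eta)>q]\le1/4.$$

The function $\min(F,m)$ also satisfies (i). Applying the second part of Lemma 7 to it gives $\mathbb E(m-F(\xi))_+\le4r$. Hence
$$\mathbb P[F(\xi)<m-16r]\le1/4.$$

Let $B=\{R>e^8r\}$. Markov's inequality gives $\mu(B)\le e^{-4q}$. A subcube of dimension at most $q$ has at most $2^q$ points, so Lemma 9 yields
$$\mathbb P\big[d(\xi,\eta)\le q,\ [\xi,\eta]\cap B\ne\emptyset\big]\le2^q\,\mathbb P[\zeta\in B]\le2^qe^{q/16}e^{-q}\le1/4.$$

With positive probability none of these three events occurs. In that case (ii) gives
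$$F(\eta)\ge F(\xi)-e^8r\ge m-(16+e^8)r.$$
Since $\eta\in A_0$, the lemma follows. □

We pass from quantiles to moments by a good-$\lambda$ argument in the manner of Burkholder and Gundy [8].

**Proof of Proposition 6.** Let $m$ be a median of $F$, and let $u$ be either $(F-m)_+$ or $(m-F)_+$. In both cases $\mu(u=0)\ge1/2$. It suffices to prove that $\|u\|_q\le C\|R\|_q$.

Suppose first that $2\le q\le34$, and put $v=u^{q/2}$. Since $v$ vanishes on at least half of the cube, $\mathbb E_\mu v^2\le2\operatorname{Var}_\mu(v)$. If $F(x)>F(x^i)$, then
$$|v(x)-v(x^i)|\le\frac q2\,(u(x)+R(x))^{q/2-1}\delta_i(x).$$
By (3.1) and Hölder's inequality,
$$\|u\|_q^q\le\frac{q^2}4\big(\|u\|_q+\|R\|_q\big)^{q-2}\|R\|_q^2.$$
So either $\|u\|_q\le\|R\|_q$ or $\|u\|_q^2\le q^22^{q-4}\|R\|_q^2$. This settles the range $q\le34$.

Now let $q\ge34$, and set
$$\tau=e^{-q/8},\qquad\beta=e^{1/16},\qquad\gamma=(\beta-1)/C_1.$$
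Call a subcube *dyadic* if it is obtained by fixing the first $j$ coordinates, for some $0\le j\le n$. Let $R^*(x)$ be the maximum of $(\mathbb E_\mu[R^{q/2}\mid D])^{2/q}$ over the dyadic subcubes $D$ containing $x$. Doob's $L^2$ inequality gives $\mathbb E_\mu(R^*)^q\le4\,\mathbb E_\mu R^q$. We claim that for every $t>0$,
$$\mu(u>\beta t)\le4\tau\,\mu(u>t)+\mu(R^*>\gamma t).\tag{3.5}$$

Let $E=\{u>\beta t\}$, and consider the maximal dyadic subcubes $D$ with $\mu(E\mid D)\ge\tau$. They are disjoint and cover $E$. Those with $(\mathbb E_\mu[R^{q/2}\mid D])^{2/q}>\gamma t$ are contained in $\{R^*>\gamma t\}$.

Let $D$ be one of the others. Conditions (i) and (ii) hold for the restrictions of $F$ and $R$ to $D$. The values of $F$ on $E$ and on $\{u\le t\}$ are separated by a gap larger than $(\beta-1)t=C_1\gamma t$. Lemma 10, applied in $D$, therefore forces
$$\mu(u\le t\mid D)<\tau<1/2.$$
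In particular $D\ne Q$. By maximality, $E$ has relative measure less than $\tau$ in the parent of $D$, which is twice as large. Hence
$$\mu(E\cap D)\le2\tau\mu(D)\le4\tau\,\mu(D\cap\{u>t\}).$$
Summing over these subcubes proves (3.5).

Multiply (3.5) by $qt^{q-1}$ and integrate over $t>0$. This gives
$$\beta^{-q}\,\mathbb E_\mu u^q\le4\tau\,\mathbb E_\mu u^q+4\gamma^{-q}\,\mathbb E_\mu R^q.$$
Since $4\tau\beta^q=4e^{-q/16}\le1/2$, we conclude that $\|u\|_q\le8^{1/q}(\beta/\gamma)\|R\|_q$. □

## 4. Consequences, relation to earlier results

For $\lambda>0$, inequality (2.1) is contained in Proposition 1. Likewise, the bound on $(Z-\mathbb EZ)_+$ in (2.2) follows from [5, Theorem 2]. The new content of Theorem 2 is the lower tail.

The closest earlier result is [5, Theorem 4]. It states that if a random variable $M$ satisfies $\Delta_i\le M$ for all $i$, then for $q\ge2$,
$$\|(\mathbb EZ-Z)_+\|_q\le C\big(\sqrt q\,\|\sqrt{V_+}\|_q+q\|M\|_q\big).$$
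With information on $W$ alone, this gives growth of order $q$, whereas (2.2) gives the optimal order $\sqrt q$. Corollary 4 replaces $q\|M\|_q$ by $\sum_{k\le q}\|\Delta_{(k)}\|_q$, which is never larger. The lower-tail bounds of [6, Theorem 7] and of Maurer [19] assume uniformly bounded increments. All these earlier results have much better numerical constants than ours.

The induction method of Talagrand [27] and the coupling method of Marton [17] do give both tails. They apply to functions satisfying
$$f(x)-f(y)\le\sum_ic_i(x)\mathbb 1_{x_i\ne y_i}\tag{4.1}$$
for all pairs $x,y$, with control of $\sum_ic_i(x)^2$. The corresponding convex distance inequality was derived by the entropy method in [6] and [7]. For suprema of sums, Panchenko [22] combined it with the same exchange of $X_i$ and $X_i'$ that we use.

Theorem 2 needs (4.1) only for pairs that differ in one coordinate, which is a much weaker requirement. For example, let $n$ be even, and let $f:\{0,1\}^n\to\{0,1\}$ vanish exactly at the points $e_1+e_2,\ e_3+e_4,\dots,e_{n-1}+e_n$. Then $W\le1$, while (4.1) forces $\sum_ic_i(0)^2\ge n/4$.

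The distinction matters for functions that are convex only in each variable separately. Ledoux [15] bounded the upper tail of such functions under a Lipschitz condition. The following statement covers both tails and needs no uniform bound on the gradient.

**Corollary 11.** *Let $X_1,\dots,X_n$ be independent with values in $[0,1]$. Let $f$ be continuously differentiable on $[0,1]^n$ and convex in each variable. Then for $\lambda\in\mathbb R$ and $q\ge2$,*
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb Ee^{C\lambda^2|\nabla f(X)|^2},\qquad\|Z-\mathbb EZ\|_q\le C\sqrt q\,\big\||\nabla f(X)|\big\|_q.$$

**Proof.** Convexity in the $i$th variable gives $Z-Z^{(i)}\le(X_i-X_i')\partial_if(X)$. Hence $W\le|\nabla f(X)|^2$, and Theorem 2 applies. □

Because Theorem 2 is uniform over product measures, it also passes to suitable mixtures of them. We illustrate this with the decomposition of the Ising model used by Bauerschmidt and Bodineau [4].

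**Corollary 12.** *Let $X\in\{-1,1\}^n$ have law proportional to $\exp(\frac12\langle x,Jx\rangle+\langle h,x\rangle)$, where $J$ is symmetric with spectrum in an interval of length $\beta<1$. Let $Z=f(X)$ and $D^2=\sum_i(f(X)-f(X^i))_+^2$, where $X^i$ is $X$ with its $i$th sign reversed. Then for $q\ge2$,*
$$\|Z-\mathbb EZ\|_q\le C\sqrt{\frac q{1-\beta}}\,\|D\|_q.$$

**Proof.** After adding a multiple of the identity to $J$, we may assume that its spectrum lies in $[0,\beta]$. Let $Y=J^{1/2}X+G$, where $G$ is an independent standard Gaussian vector. Given $Y$, the coordinates of $X$ are independent, with external field $h+J^{1/2}Y$. Put $\Phi(Y)=\mathbb E[Z\mid Y]$. Applied conditionally, (2.2) gives $\|Z-\Phi(Y)\|_q\le C\sqrt q\,\|D\|_q$.

The density of $Y$ is proportional to $e^{-|y|^2/2}\prod_i\cosh((h+J^{1/2}y)_i)$. The Hessian of its negative logarithm is at least $1-\beta$ times the identity. For any such law, the Bakry–Émery criterion [3] and the moment inequality of Aida and Stroock [2] give
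$$\|\Phi(Y)-\mathbb E\Phi(Y)\|_q\le\sqrt{q/(1-\beta)}\,\big\||\nabla\Phi(Y)|\big\|_q.$$
Here $\nabla\Phi(Y)=J^{1/2}\operatorname{Cov}(Z,X\mid Y)$. By Bessel's inequality and the Efron–Stein inequality,
$$|\nabla\Phi(Y)|^2\le\operatorname{Var}(Z\mid Y)\le\mathbb E[D^2\mid Y].$$
Jensen's inequality completes the proof. □

## 5. Rademacher chaos of arbitrary order

Let $X_1,\dots,X_n$ be independent with values in $[-1,1]$. Let $\mathcal P$ be a finite set of polynomials on $\mathbb R^n$ that have degree at most $d$ and are affine in each variable. We study
$$Z=\max_{P\in\mathcal P}P(X).$$
Write $\partial_\alpha$ for the derivative in direction $\alpha$. For $1\le k\le d$, define
$$T_k=\max_{P\in\mathcal P}\ \sup_{|\alpha^1|,\dots,|\alpha^k|\le1}\partial_{\alpha^1}\cdots\partial_{\alpha^k}P(X),\qquad Y_k(q)=\max_{P\in\mathcal P}\ \sup_{\alpha^1,\dots,\alpha^k\in\mathcal U_q}\partial_{\alpha^1}\cdots\partial_{\alpha^k}P(X).$$
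Note that $0\le Y_k(q)\le q^{k/2}T_k$.

**Theorem 13.** *For every $q\ge2$,*
$$\|Z-\mathbb EZ\|_q\le\sum_{k=1}^dC^k\,\mathbb EY_k(q),\tag{5.1}$$
*and for every $t>0$,*
$$\mathbb P\big[|Z-\mathbb EZ|>t\big]\le2\exp\Big(-c\min_{1\le k\le d}\Big(\frac t{\mathbb ET_k}\Big)^{2/k}\Big).\tag{5.2}$$
*The constants do not depend on $d$.*

Take Rademacher variables and $P(x)=\langle x,Mx\rangle$, with $M$ symmetric and zero on the diagonal. Then $T_1=2\max_M|MX|$ and $T_2=2\max_M\|M\|_{\mathrm{op}}$, so (5.2) is Talagrand's inequality [28, Theorem 1.2], centered at the mean. For general $d$, upper-tail bounds with the parameters $\mathbb ET_k$ appear in [5, Theorem 14] and [10, Theorem 4]. The two-sided bound in [10] uses larger parameters, in which the maximum over $\mathcal P$ is taken separately for each entry of the derivative tensor.

**Proof.** Write $Y_k=Y_k(q)$, and set $Y_0=Z$ and $Y_k=0$ for $k>d$. We apply (2.4) to $Y_k$, for $k\ge0$. Let $G=\partial_{\alpha^1}\cdots\partial_{\alpha^k}P$ attain the maximum defining $Y_k$ at the point $X$. Since $G$ is affine in each variable,
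$$Y_k-Y_k^{(i)}\le(X_i-X_i')\,\partial_iG(X).$$
The increments of $Y_k$ therefore satisfy $K_q(\Delta)\le2K_q(\nabla G(X))\le2Y_{k+1}$.

Resampling a set $I$ of at most $q$ coordinates replaces $X$ by $X+2\alpha$ for some $\alpha\in\mathcal U_q$. By Taylor's formula and the symmetry of $\mathcal U_q$,
$$Y_k-Y_k^{(I)}\le G(X)-G(X+2\alpha)\le\sum_{j\ge1}\frac{2^j}{j!}Y_{k+j}\le2\sum_{l>k}Y_l.$$
Put $s_k=\sum_{l>k}\|Y_l\|_q$, and let $C_0$ be the constant in (2.4). We have shown that $\|Y_k-\mathbb EY_k\|_q\le4C_0s_k$. For $k\ge1$, this implies
$$s_{k-1}\le\mathbb EY_k+(4C_0+1)s_k.$$
Iterating from $s_d=0$ proves (5.1) with $C=4C_0+1$.

For (5.2), take $q=(2eC)^{-2}\min_k(t/\mathbb ET_k)^{2/k}$. If $q\ge2$, then (5.1) gives $e\|Z-\mathbb EZ\|_q\le t$, so Markov's inequality bounds the probability by $e^{-q}$. If $q<2$, then $2e^{-q/3}>1$. In both cases the probability is at most $2e^{-q/3}$. □

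The parameters in (5.1) cannot be reduced in general. For decoupled chaos, moment equivalences of the following type are known from the work of Łochowski [16]. We include a direct proof.

**Proposition 14.** *Suppose that the $X_i$ are Rademacher variables and that $\mathcal P=-\mathcal P$. There is a constant $C_d$, depending only on $d$, such that for every $q\ge2$,*
$$\sum_{k=1}^d\mathbb EY_k(q)\le C_d\|Z\|_q.$$
*In particular, (5.1) is sharp up to a factor depending only on $d$ whenever $\sum_k\mathbb EY_k(q)\ge2C_d\,\mathbb EZ$.*

**Proof.** Let $\pi_y$ be the product measure on $\{-1,1\}^n$ with mean vector $y$, so that $P(y)=\int P\,d\pi_y$. Fix $x\in\{-1,1\}^n$, $\rho\in[0,1/2]$, and $\alpha\in\mathcal U_q$. The density of $\pi_{\rho x+\alpha/2}$ with respect to $\pi_{\rho x}$ is a product of independent factors with mean one and variances $\alpha_i^2/(4(1-\rho^2))\le\alpha_i^2$. By (2.5) and Hölder's inequality,
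$$S_\rho(x):=\max_{P\in\mathcal P}\,\sup_{\alpha\in\mathcal U_q}|P(\rho x+\alpha/2)|\le e\Big(\int\max_{P\in\mathcal P}|P|^q\,d\pi_{\rho x}\Big)^{1/q}.$$
The average of $\pi_{\rho x}$ over $x$ is the uniform measure. Hence $\mathbb ES_\rho(X)\le e\|Z\|_q$.

Given $\alpha^1,\dots,\alpha^k\in\mathcal U_q$, consider the polynomial
$$(\rho,s_1,\dots,s_k)\mapsto P\Big(\rho x+\sum_js_j\alpha^j\Big).$$
It has degree at most $d$, so it is determined by its values on the grid
$$\rho\in\Big\{\frac l{2d}:0\le l\le d\Big\},\qquad s_j\in\Big\{\frac l{2d^2}:0\le l\le d\Big\}.$$
On this grid $\sum_js_j\alpha^j\in\frac12\mathcal U_q$, so each value is bounded in absolute value by the corresponding $S_\rho(x)$. The mixed derivative in $s_1,\dots,s_k$ at $(1,0,\dots,0)$ equals $\partial_{\alpha^1}\cdots\partial_{\alpha^k}P(x)$. It is a linear combination of the grid values, with coefficients depending only on $d$ and $k$. Therefore
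$$Y_k(q)\le C_d'\sum_{l=0}^dS_{l/(2d)}(X),$$
with $C_d'$ depending only on $d$. Taking expectations proves the first assertion. The second follows from $\|Z\|_q\le\mathbb EZ+\|Z-\mathbb EZ\|_q$. □

## References

[1] R. Adamczak. Logarithmic Sobolev inequalities and concentration of measure for convex functions and polynomial chaoses. *Bull. Pol. Acad. Sci. Math.*, 53:221–238, 2005.

[2] S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1:75–86, 1994.

[3] D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, Lecture Notes in Math. 1123, pages 177–206. Springer, 1985.

[4] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 276:2582–2588, 2019.

[5] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 33:514–560, 2005.

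[6] S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.*, 31:1583–1614, 2003.

[7] S. Boucheron, G. Lugosi, and P. Massart. On concentration of self-bounding functions. *Electron. J. Probab.*, 14:1884–1899, 2009.

[8] D. L. Burkholder and R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.*, 124:249–304, 1970.

[9] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9:586–596, 1981.

[10] F. Götze, H. Sambale, and A. Sinulis. Concentration inequalities for bounded functionals via log-Sobolev-type inequalities. *J. Theoret. Probab.*, 34, 2021. arXiv:1812.01092.

[11] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083, 1975.

[12] P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.*, 84:161–178, 1993.

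[13] R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29:1–17, 1998.

[14] Y. Klochkov and N. Zhivotovskiy. Uniform Hanson–Wright type concentration inequalities for unbounded entries via the entropy method. *Electron. J. Probab.*, 25, 2020. arXiv:1812.03548.

[15] M. Ledoux. On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Statist.*, 1:63–87, 1996.

[16] R. Łochowski. Moment and tail estimates for multidimensional chaoses generated by symmetric random variables with logarithmically concave tails. *Banach Center Publ.*, 72, 2006.

[17] K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 6:556–571, 1996.

[18] P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 28:863–884, 2000.

[19] A. Maurer. Concentration inequalities for functions of independent variables. *Random Structures Algorithms*, 29:121–138, 2006.

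[20] Y. Ollivier and C. Villani. A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM J. Discrete Math.*, 26:983–996, 2012.

[21] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173:361–400, 2000.

[22] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.*, 31:2068–2081, 2003.

[23] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis (Varenna, 1985)*, Lecture Notes in Math. 1206, pages 167–241. Springer, 1986.

[24] P.-M. Samson. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probab. Theory Related Fields*, 184:859–937, 2022.

[25] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 14:753–758, 1986.

[26] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 3:295–314, 1993.

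[27] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81:73–205, 1995.

[28] M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.*, 126:505–563, 1996.
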